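\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\E}{\operatorname{\mathbb E}}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks

\title{\LARGE \bf
Approximation Guarantees for Mean-Field Swarm Control\\ via a Single Finite Cover
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Mean-field control makes large swarms tractable by steering the distribution of agents instead of each agent. Cui, Li, Fabian and Koeppl justified this reduction on compact spaces: for any continuous reward, the reward of the finite swarm converges to its mean-field counterpart, uniformly over policies with a common Lipschitz constant. We give a simpler proof, in which no error is carried from one time step to the next. One finite cover shows that the reward gap of any trajectory under any policy is at most $\varepsilon$ plus finitely many squared residuals of the mean-field equation. In a swarm of $N$ agents, each of these squares has expectation $O(1/N)$, and the theorem follows. The same inequality handles the infinite horizon and the swarm with collision avoidance.
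\end{abstract}

\section{Introduction}
The joint control problem of a robotic swarm grows quickly with the number of robots. Mean-field control (MFC) avoids this growth by optimizing a deterministic flow of distributions, which is useful only if a large finite swarm earns nearly the reward that the flow predicts. Cui et al.\ \cite[Theorem~1]{cui2022scalable} proved this for compact state and action spaces and merely continuous rewards, uniformly over Lipschitz policies. They went on to show that MFC solutions are nearly optimal in large swarms, with or without collision avoidance.

Related guarantees are known for finite state spaces \cite{gast2009mean, mondal2022approximation}, for optimal values on compact spaces \cite{bauerle2021mean, motte2022quantitative}, and for models with partial observations or major agents \cite{cui2024learning, cui2024major}. A common way to prove convergence is to bound the sampling error of one step and follow it through the dynamics. In \cite{cui2022scalable}, this is an induction over time and over all equicontinuous families of functionals. Elsewhere it is a telescoping sum \cite{delmoral2004feynman} or a coupling \cite{sznitman1991topics}, and a recent concise treatment in Wasserstein distance is \cite{vuckovic2026propagation}. Another way, common in continuous time, is to extract weak limits of the laws of the empirical measures and identify them by a martingale argument \cite{oelschlager1984martingale, lacker2017limit}.

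In this work, we use one deterministic inequality instead. Its ingredients are classical. Testing the limit equation along the finite system is the idea of \cite{oelschlager1984martingale, lacker2017limit}, which are closest in spirit. Bounding a continuous function by $\varepsilon$ plus squares is the device behind Korovkin's theorem \cite{korovkin1960linear}, and finite covers indexed by test functions are familiar from large deviation upper bounds \cite{dembo1998large}. The variance bound is standard and also appears in \cite{cui2022scalable}. What we add is to apply the cover to policies and entire trajectories together, so that one step takes care of the nonlinear reward, the passage of time and the uniformity in the policy.

We thereby obtain (i) a short, complete proof of \cite[Theorem~1]{cui2022scalable} that works for all weakly continuous dynamics on compact metric spaces; (ii) approximate optimality without truncating the horizon; and (iii) the collision avoidance guarantee \cite[Theorem~2]{cui2022scalable} from the same inequality.

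\section{Swarm model}
For a compact metric space $S$, let $C(S)$ be the continuous real functions and $\mathcal P(S)$ the Borel probability measures with the weak topology. We write $\mu(f) = \int f \, \mathrm d\mu$ and $\mathcal T = \{0, 1, \ldots\}$. Three textbook facts are used. First, $\mathcal P(S)$ is compact and metrizable, and $\mu$ is determined by the values $\mu(f)$, $f \in C(S)$ \cite{parthasarathy2005probability}. Second, the $L$-Lipschitz maps between two compact metric spaces are compact in the uniform distance (Arzel\`a--Ascoli). Third, products of compact spaces are compact \cite{munkres2000topology}.

\subsection{Finite swarm model}
Let the state space $\mathcal X$ and action space $\mathcal U$ be compact metric spaces. Agents move according to a kernel $p$ that is weakly continuous, meaning that
\begin{align*}
    pf(x,u) \coloneqq \int f(y) \, p(\mathrm dy \mid x, u)
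\end{align*}
is continuous on $\mathcal X \times \mathcal U$ for each $f \in C(\mathcal X)$.

Fix $L \geq 0$ and any metrics that generate the topologies of $\mathcal X \times \mathcal P(\mathcal X)$ and $\mathcal P(\mathcal U)$. Let $\mathcal H$ be the compact space of all $L$-Lipschitz decision rules $h \colon \mathcal X \times \mathcal P(\mathcal X) \to \mathcal P(\mathcal U)$. The policy class $\Pi$ is any nonempty subset of $\mathcal H^{\mathcal T}$.

The initial states $x^{1,N}_0, \ldots, x^{N,N}_0$ are independent with law $\mu_0$. Given all states up to time $t$, the agents independently draw
\begin{align} \label{eq:finite}
    u^{i,N}_t \sim \pi_t(\cdot \mid x^{i,N}_t, \mu^N_t), \quad
    x^{i,N}_{t+1} \sim p(\cdot \mid x^{i,N}_t, u^{i,N}_t),
\end{align}
where $\mu^N_t = \frac 1 N \sum_{i=1}^N \delta_{x^{i,N}_t}$. For a reward $r \colon \mathcal P(\mathcal X) \to \mathbb R$ and $\gamma \in (0,1)$, the objective is $J^N(\pi) = \E [ \sum_{t} \gamma^t r(\mu^N_t) ]$.

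\begin{remark}
In \cite{cui2022scalable}, $\mathcal X, \mathcal U \subseteq \mathbb R^2$ and an agent moves to $x + u + \epsilon$ with optional Gaussian noise $\epsilon$. Policies and rewards are defined only over $\mathcal X$, so positions must be kept in $\mathcal X$, which is done there by clipping. For clipping, or any other continuous map $c$ into $\mathcal X$, the function $pf(x,u) = \E [ f(c(x+u+\epsilon)) ]$ is continuous by dominated convergence. That model is therefore included, with or without noise.
\end{remark}

\subsection{Mean-field swarm model}
For $h \in \mathcal H$ and $\mu \in \mathcal P(\mathcal X)$, define $T^h(\mu) \in \mathcal P(\mathcal X)$ by
\begin{align} \label{eq:T}
    T^h(\mu)(f) = \iint pf(x,u) \, h(\mathrm du \mid x, \mu) \, \mu(\mathrm dx).
\end{align}
Each $\pi \in \mathcal H^{\mathcal T}$ generates the mean-field flow
\begin{align} \label{eq:flow}
    \mu^\pi_0 = \mu_0, \qquad \mu^\pi_{t+1} = T^{\pi_t}(\mu^\pi_t),
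\end{align}
whose objective is $J(\pi) = \sum_t \gamma^t r(\mu^\pi_t)$. The only regularity we need of $T$ is continuity.

\begin{lemma} \label{lem:cont}
The map $(h, \mu) \mapsto T^h(\mu)$ is continuous.
\end{lemma}
\begin{proof}
If $g$ is continuous on a product $A \times B$ of compact metric spaces, then $(a, m) \mapsto \int g(a,b) \, m(\mathrm db)$ is continuous on $A \times \mathcal P(B)$, because $a_n \to a$ implies $g(a_n, \cdot) \to g(a, \cdot)$ uniformly. Since the evaluation $(h, \mu, x) \mapsto h(\cdot \mid x, \mu)$ is continuous, this fact shows that the inner integral in \eqref{eq:T} is continuous in $(h, \mu, x)$. Applied once more, with $a = (h,\mu)$, $b = x$ and $m = \mu$, it shows that the outer integral is continuous in $(h, \mu)$.
\end{proof}

The hypothesis on the reward is that of \cite{cui2022scalable}.

\begin{assumption} \label{ass}
We have $r \in C(\mathcal P(\mathcal X))$.
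\end{assumption}

We treat all times at once. The second assertion below is \cite[Theorem~1]{cui2022scalable}.

\begin{theorem} \label{thm:conv}
Under Assumption~\ref{ass}, as $N \to \infty$,
\begin{align*}
    \Delta_N \coloneqq \sup_{\pi \in \Pi} \E \left[ \sum_{t=0}^\infty \gamma^t \left| r(\mu^N_t) - r(\mu^\pi_t) \right| \right] \to 0.
\end{align*}
In particular, for every $t \in \mathcal T$,
\begin{align*}
    \sup_{\pi \in \Pi} \E \left[ \left| r(\mu^N_t) - r(\mu^\pi_t) \right| \right] \leq \gamma^{-t} \Delta_N \to 0.
\end{align*}
\end{theorem}
\begin{proof}
Let $K = \mathcal H^{\mathcal T} \times \mathcal P(\mathcal X)^{\mathcal T}$ be the compact space of pairs $(\pi, \nu)$ of a policy and an arbitrary sequence of distributions. For $t \in \mathcal T$ and $f \in C(\mathcal X)$, define on $K$ the reward gap and the residuals
\begin{align*}
    G(\pi, \nu) &\coloneqq \sum_{s=0}^\infty \gamma^s \left| r(\nu_s) - r(\mu^\pi_s) \right|, \\
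    D_{t,f}(\pi, \nu) &\coloneqq \nu_t(f) - T^{\pi_{t-1}}(\nu_{t-1})(f),
\end{align*}
where $T^{\pi_{-1}}(\nu_{-1})$ stands for $\mu_0$. They are continuous by Lemma~\ref{lem:cont} and Assumption~\ref{ass}, as the series converges uniformly.

Fix $\varepsilon > 0$. The open sets $\{ G < \varepsilon + D_{t,f}^2 \}$ cover $K$. Indeed, if all residuals vanish at $(\pi, \nu)$, then $\nu$ is the flow \eqref{eq:flow} and $G(\pi, \nu) = 0$. If some $D_{t,f}(\pi, \nu) \neq 0$, then the point is covered once $f$ is multiplied by a large constant. A finite subcover, indexed by $(t_1, f_1), \ldots, (t_n, f_n)$, gives
\begin{align} \label{eq:key}
    G \leq \varepsilon + \sum_{k=1}^n D_{t_k, f_k}^2 \qquad \text{on all of } K.
\end{align}

Now take for $\nu$ the empirical flow $\mu^N$ under $\pi \in \Pi$. Given the states before time $t$, the variables $f(x^{i,N}_t)$ are independent, and by \eqref{eq:finite} and \eqref{eq:T} their average $\mu^N_t(f)$ has mean $T^{\pi_{t-1}}(\mu^N_{t-1})(f)$. Each has conditional variance at most $\lVert f \rVert_\infty^2$, so
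\begin{align} \label{eq:var}
    \E \left[ D_{t,f}(\pi, \mu^N)^2 \right] \leq \lVert f \rVert_\infty^2 / N.
\end{align}
Taking expectations in \eqref{eq:key} yields $\Delta_N \leq \varepsilon + \frac 1 N \sum_{k} \lVert f_k \rVert_\infty^2$, where the $f_k$ depend on neither $\pi$ nor $N$. Let $N \to \infty$ and then $\varepsilon \to 0$.
\end{proof}

Since $\Delta_N$ already contains the whole horizon, \cite[Corollary~1]{cui2022scalable} is immediate.

\begin{corollary} \label{cor:opt}
Under Assumption~\ref{ass}, if $\pi^*$ maximizes $J$ over $\Pi$, then $J^N(\pi^*) \geq \sup_{\pi \in \Pi} J^N(\pi) - 2 \Delta_N$.
\end{corollary}
\begin{proof}
We have $|J^N - J| \leq \Delta_N$ on $\Pi$. Hence $J^N(\pi^*) \geq J(\pi^*) - \Delta_N \geq J(\pi) - \Delta_N \geq J^N(\pi) - 2\Delta_N$ for all $\pi \in \Pi$.
\end{proof}

\section{Collision avoidance}
Inequality \eqref{eq:key} holds for every sequence of distributions, however it was produced. It therefore also applies when positions are corrected to avoid collisions.

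Following \cite{cui2022scalable}, let the avoidance subroutine be a measurable map $F_N \colon \mathcal X^N \to \mathcal X^N$ that moves each agent by at most $\rho_N$. At time $t$ it turns proposed positions $y_t$ into actual positions $\hat x_t = F_N(y_t)$, with empirical distribution $\hat \mu^N_t$. The proposals $y^i_0$ are independent with law $\mu_0$, and $y_{t+1}$ is drawn from $\hat x_t$ and $\hat \mu^N_t$ as in \eqref{eq:finite}. The objective is $\hat J^N(\pi) = \E [ \sum_t \gamma^t r(\hat \mu^N_t) ]$.

In \cite[Theorem~2]{cui2022scalable}, agents have radius $a_N = o(1/N)$ and $\rho_N = 4 N a_N$, so that result is a case of the following.

\begin{theorem} \label{thm:coll}
Under Assumption~\ref{ass}, if $\rho_N \to 0$, then
\begin{align*}
    \hat \Delta_N \coloneqq \sup_{\pi \in \Pi} \E \left[ \sum_{t=0}^\infty \gamma^t \left| r(\hat \mu^N_t) - r(\mu^\pi_t) \right| \right] \to 0,
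\end{align*}
and any maximizer $\pi^*$ of $J$ over $\Pi$ satisfies $\hat J^N(\pi^*) \geq \sup_{\pi \in \Pi} \hat J^N(\pi) - 2 \hat \Delta_N$.
\end{theorem}
\begin{proof}
Replacing $\hat \mu^N_t(f)$ by $\frac 1 N \sum_i f(y^i_t)$ changes the residual $D_{t,f}(\pi, \hat \mu^N)$ by at most
\begin{align*}
    w_N(f) \coloneqq \sup_{d(x,y) \leq \rho_N} |f(x) - f(y)|,
\end{align*}
which tends to zero by uniform continuity of $f$. After this replacement, the argument for \eqref{eq:var} applies unchanged. Thus \eqref{eq:key} gives
\begin{align*}
    \hat \Delta_N \leq \varepsilon + 2 \sum_{k=1}^n \left( w_N(f_k)^2 + \frac{\lVert f_k \rVert_\infty^2}{N} \right),
\end{align*}
and $\hat \Delta_N \to 0$ since $\varepsilon$ is arbitrary. The second claim follows from $|\hat J^N - J| \leq \hat \Delta_N$ as in Corollary~\ref{cor:opt}.
\end{proof}

\section{Comparison of proofs}
The proof of Theorem~\ref{thm:conv} consists of the continuity of $T$, one finite cover and the variance of an average. Each earlier approach also needs regularity of the dynamics and a sampling estimate, so we compare what else is required.

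\paragraph{Induction over function classes}
The proof in \cite{cui2022scalable} builds a series metric on $\mathcal P(\mathcal X)$, chooses concave moduli of continuity in order to apply Jensen's inequality, and strengthens the claim to all equicontinuous families so that an induction closes. It also invokes a modulus of continuity shared by all $T^{\pi_t}$, whose role is played here by Lemma~\ref{lem:cont}. Optimality then takes a tail estimate, and collision avoidance a second induction. The cover replaces the series metric, the concave moduli, the function classes, both inductions and the tail estimate. Its one additional input is the compactness of $\mathcal H$ and of products.

\paragraph{Wasserstein recursion}
The recursion in \cite[Propositions~2.1 and~2.2]{vuckovic2026propagation} is short once two inputs are available: a Wasserstein Lipschitz bound for the transition operator, and the Fournier--Guillin estimate for empirical measures of i.i.d.\ samples \cite{fournier2015rate}. The new positions in \eqref{eq:finite} generally have different conditional laws, so using it here would also take a variant of that estimate or a coupling, and then a passage from distances to continuous rewards. Our proof estimates no distance between measures and needs no Lipschitz condition on $p$.

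\paragraph{Weak limits}
The method of \cite{oelschlager1984martingale, lacker2017limit} also rests on small residuals. It passes to laws of random measures, extracts convergent subsequences and identifies the support of each limit. With the pointwise bound \eqref{eq:key}, these steps reduce to taking one expectation.

\section{Conclusion}
We have derived the approximation guarantees of \cite{cui2022scalable} from a single inequality between the reward gap and finitely many residuals of the mean-field equation. The finite swarm enters only through the second moments of these residuals, which is why collision avoidance costs just one extra term. Like the original theorem, the result is qualitative, as the cover gives no control on the number or size of the test functions. For explicit rates under Lipschitz assumptions, quantitative methods such as \cite{motte2022quantitative, vuckovic2026propagation} remain the appropriate tool.

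\end{document}
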